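# A sharp repair condition decides when equal fractions at equal intervals are optimal among all periodic dose-rate schedules in cancer radiotherapy

Claude

*Autonomous unpublished manuscript*

**Abstract**

When sublethal damage is repaired at a finite rate, the timing of radiation becomes a decision variable, and linear-quadratic fractionation becomes a nonconvex quadratic program over measures. We study this program for periodic schedules of arbitrary period. Parameters are constant in time, the tumor has one repair rate, and any number of organs-at-risk have multi-exponential repair at other rates. We prove that every schedule except a constant dose rate can be replaced by equal fractions at equal intervals with the same mean dose rate, the same linear-quadratic effect on the tumor, and no more damage to any tissue that repairs more slowly. We find the exact condition under which this persists for tissues with both slower and faster components. If the number of sessions is unrestricted, then for every ordering of the repair rates, an optimal schedule that contains even one acute fraction must consist of equal, equally spaced fractions. Its global optimality is decided by the first-order conditions of a two-variable program and one inequality. Truncating a schedule that passes this test solves the finite-course problem up to an additive error that does not grow with the length of the course.

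Keywords: Nonconvex quadratic programs over measures; incomplete repair; dose rate; linear programming bounds.

## 1 Background and motivation

Radiotherapy must damage a tumor as much as possible without exceeding the tolerance of the surrounding organs-at-risk (OAR). Mathematical work on fractionation usually fixes the treatment sessions, assumes that sublethal damage is fully repaired between them, and optimizes only the doses. Saberian, Ghate and Kim [12] showed that, under the linear-quadratic (LQ) model, this problem reduces to a two-variable linear program for any number of OAR. There are also analytical results with dose bounds [9] and with tumor repopulation [2].

Such models cannot say when to irradiate, or whether to use separate sessions at all, because the answers depend on repair kinetics. It was suggested in [12] that analytical results would be out of reach once repair, redistribution and reoxygenation are included. Models with incomplete repair have indeed been treated mostly by numerical optimal control [15] and simulated annealing [16]. Bertuzzi et al. [1] analyze optimality conditions for a fixed weekly grid of sessions.

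Brenner, Hall, Huang and Sachs [3] optimized the whole time course by computer for a tumor that repairs faster than normal tissue. They found two patterns: a series of acute doses a few hours apart, and continuous irradiation flanked by acute doses. We are not aware of a proof of global optimality when the timing is free and the repair rates differ.

We use the following formulation. A *schedule* is a nonnegative, locally finite Borel measure $\nu$ on the time axis that is periodic with some period $L>0$. The period is free and may be arbitrarily long. The dose given during a set of times $I$ is $\nu(I)$, and an atom of $\nu$ is an *acute fraction*. Define

$$r(\nu)=\frac{\nu([0,L))}{L},\qquad \langle f\rangle_\nu=\frac1L\int_{[0,L)}\int_{\mathbb R}f(t-t')\,d\nu(t')\,d\nu(t),\qquad q_\mu(\nu)=\langle e^{-\mu|\cdot|}\rangle_\nu. \tag{1}$$

Thus $r$ is the mean dose rate, and $q_\mu$ is the Lea–Catcheside quadratic term [11] per unit time for repair rate $\mu$. The problem is

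$$\text{(OPTRATE)}\quad \max_\nu\ F(\nu)=\alpha_0r(\nu)+\beta_0q_{\mu_0}(\nu)-\sum_{j=1}^J\eta_jq_{\mu_j}(\nu), \tag{2}$$

$$\text{subject to } G_m(\nu)=s_mr(\nu)+\rho_ms_m^2\sum_{j=1}^Jp_{mj}q_{\mu_j}(\nu)\le b_m,\quad m\in\mathcal M, \tag{3}$$

$$\nu\in\mathcal A_\Delta. \tag{4}$$

Here $\alpha_0,\beta_0>0$ are the tumor's LQ parameters and $\mu_0>0$ is its repair rate. The set $\mathcal M$ of OAR is finite and nonempty. OAR $m$ has sparing factor $s_m>0$, ratio $\rho_m=\beta_m/\alpha_m>0$, and tolerance $b_m>0$ for biologically effective dose (BED) per unit time. It repairs a proportion $p_{mj}\ge0$ of its sublethal damage at rate $\mu_j>0$, where $\sum_jp_{mj}=1$.

The optional terms with $\eta_j\ge0$ represent redistribution and reoxygenation as in [4, 16]. We assume throughout that $\mu_j\ne\mu_0$ for $j\ge1$, and sums over $j$ run from $1$ to $J$.

The parameter $\Delta\ge0$ limits the number of sessions. The class $\mathcal A_0$ contains all schedules. For $\Delta>0$, the class $\mathcal A_\Delta$ contains those that consist of at most $L/\Delta$ acute fractions per period.

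Our proofs use the linear programming method for energy minimization of Cohn and Kumar [6]. The closest mathematical work is by Edwin [8]. He applied that method to measures, with Hermite interpolation at the optimal spacing, to show that equally spaced clusters are ground states for the potentials $(1+t^k)^{-1}$ with even $k>2$. Earlier clustering results are in [13]. We also use the extremal majorant of the exponential due to Graham and Vaaler [10]; see also [5]. The new ingredient is a convexity property of this majorant with respect to the repair rate, which holds in time and in frequency simultaneously.

## 2 Results

Theorem 1 below compares an arbitrary schedule with equal, equally spaced fractions. Theorem 2 applies the comparison to (OPTRATE), and Theorem 3 treats courses of finite length.

For $r\ge0$ and $\tau>0$, let $\nu_{r,\tau}=r\tau\sum_{n\in\mathbb Z}\delta_{n\tau}$, which gives dose $r\tau$ every $\tau$ time units. Let $\nu_{r,0}$ be the constant dose rate $r$. We call these schedules and their translates *regular*. They satisfy

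$$q_\mu(\nu_{r,\tau})=r^2E_\mu(\tau),\qquad E_\mu(\tau)=\tau\coth\frac{\mu\tau}{2},\qquad E_\mu(0)=\frac2\mu. \tag{5}$$

Differentiation gives $E_\mu'(\tau)=w(\mu\tau)$, where

$$w(x)=\frac{\sinh x-x}{\cosh x-1}>0\quad(x>0).$$

Restricting (OPTRATE) to regular schedules yields

$$\text{(2VAR)}\quad\max_{r\ge0,\ \tau\ge\Delta}F(\nu_{r,\tau})\quad\text{subject to } G_m(\nu_{r,\tau})\le b_m,\ m\in\mathcal M.$$

We call a nonzero vector $c=(c_1,\dots,c_J)\ge0$ *slow at* $\tau>0$ if

$$w(\mu_0\tau)\sum_jc_j\mu_j\ \le\ \mu_0\sum_jc_jw(\mu_j\tau). \tag{6}$$

Lemma 1 shows that $x/w(x)$ is increasing. Hence (6) holds for every $\tau$ if $c$ is supported on rates below $\mu_0$. As $\tau\to\infty$, condition (6) tends to the requirement that the $c$-weighted mean repair rate be at most $\mu_0$.

**Theorem 1.** *Let $\nu$ be a schedule that is not regular, and let $r=r(\nu)$. There is a unique $\tau>0$ with $q_{\mu_0}(\nu_{r,\tau})=q_{\mu_0}(\nu)$. It has the following properties.*

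1. *If $\nu\in\mathcal A_\Delta$, then $\tau>\Delta$.*
2. *We have $q_\mu(\nu_{r,\tau})<q_\mu(\nu)$ for every $0<\mu<\mu_0$. The inequality is reversed for every $\mu>\mu_0$.*
3. *If $c$ is slow at $\tau$, then $\sum_jc_jq_{\mu_j}(\nu_{r,\tau})<\sum_jc_jq_{\mu_j}(\nu)$.*

*Condition (6) is also necessary. If $r,\tau>0$ and a nonzero $c\ge0$ is not slow at $\tau$, then some schedule in $\mathcal A_0$ has the same $r$ and $q_{\mu_0}$ as $\nu_{r,\tau}$ and a strictly smaller $\sum_jc_jq_{\mu_j}$.*

The proof uses three lemmas. Write $\hat f(\xi)=\int f(t)e^{-2\pi i\xi t}dt$ and $\hat\nu_k=L^{-1}\int_{[0,L)}e^{-2\pi ikt/L}d\nu(t)$. If $f$ is continuous and both $f$ and $\hat f$ decay at least quadratically, Poisson summation gives

$$\langle f\rangle_\nu=\sum_{k\in\mathbb Z}\hat f(k/L)\,|\hat\nu_k|^2. \tag{7}$$

Let $q_\infty(\nu)=\langle\mathbf 1_{\{0\}}\rangle_\nu$, the sum of the squared acute doses per unit time. By the Cauchy–Schwarz inequality,

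$$q_\infty(\nu)\ge r(\nu)^2\Delta\quad\text{for }\nu\in\mathcal A_\Delta. \tag{8}$$

Finally, with removable singularities filled in, put

$$g(x)=\frac{x}{w(x)}=\frac{x(\cosh x-1)}{\sinh x-x},\qquad D(x,u)=\frac{g(x)-g(u)}{\cosh x-\cosh u}.$$

Let $\mathcal C$ be the class of functions of $x>0$ of the form $\Phi(g(x))$, where $\Phi$ is positive, strictly decreasing and strictly convex on $(3,\infty)$. This class is closed under positive linear combinations and under convergent integrals against nonzero positive measures.

**Lemma 1.** *The function $g$ increases strictly from $3$ to $\infty$ on $(0,\infty)$. If $u>0$, or if $u=i\theta$ with $0<\theta\le2\pi$, then $D(\cdot,u)\in\mathcal C$.*

*Proof.* Let $\mathcal P$ be the class of functions that are analytic on $\Omega=\mathbb C\setminus(-\infty,-1]$, real on $(-1,\infty)$, and have nonnegative imaginary part in the upper half-plane. By the Nevanlinna representation [7, Chapter II], every $f\in\mathcal P$ satisfies

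$$\frac{f(z)-f(z')}{z-z'}=B+\int_{[1,\infty)}\frac{d\omega(\sigma)}{(z+\sigma)(z'+\sigma)},\qquad z,z'\in\Omega, \tag{9}$$

for some $B\ge0$ and some nonnegative measure $\omega$.

The function $\int_0^\infty(z+\cosh v)^{-1}dv$ is analytic on $\Omega$, is positive on $(-1,\infty)$, and has negative imaginary part in the upper half-plane. Its reciprocal $\varphi$ therefore lies in $\mathcal P$. Evaluating the integral gives $\varphi(\cosh x)=\sinh x/x$, both for real $x$ and for $x=i\theta$ with $|\theta|<\pi$.

Since $\varphi$ is not affine, its measure in (9) is nonzero. So $(\varphi(z)-1)/(z-1)$ is again analytic on $\Omega$, is positive on $(-1,\infty)$, and has negative imaginary part in the upper half-plane. Consequently

$$\gamma(z)=\frac{z-1}{\varphi(z)-1}\in\mathcal P,\qquad \gamma(\cosh x)=g(x).$$

We have $\gamma(1)=3$ and $\gamma(z)\sim\log z$ as $z\to\infty$. Thus in (9) for $\gamma$ we have $B=0$, and $\omega$ is neither zero nor a point mass. In particular $\gamma'>0$, which proves the first claim. Since $\gamma(-1+)=2=g(i\pi)$ is finite, monotone convergence extends (9) to $z'=-1$ and $z>1$.

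Suppose that $u>0$, or that $u=i\theta$ with $0\le\theta\le\pi$. Put $z=\cosh x$, $z'=\cosh u$, and

$$I_k(z)=\int\frac{d\omega(\sigma)}{(z+\sigma)^k(z'+\sigma)}.$$

Then $D=I_1>0$, $dD/dz=-I_2<0$, and $g(x)-g(u)=(z-z')I_1$. Hence

$$-\frac{dg}{dD}=\frac{I_1}{I_2}-(z-z').$$

This quantity is positive because $\gamma'>0$. Its derivative in $z$ is $2(I_1I_3/I_2^2-1)$, which is positive by Cauchy–Schwarz because $\omega$ is not a point mass. So $dD/dg$ is negative and strictly increasing, and $D(\cdot,u)\in\mathcal C$.

For $\pi<\theta\le2\pi$, put $\theta'=2\pi-\theta$. The formula $g(i\theta)=\theta(1-\cos\theta)/(\theta-\sin\theta)$ and the monotonicity of $\gamma$ give $g(i\theta)\le1-\cos\theta\le g(i\theta')\le3$. Moreover,

$$D(x,i\theta)=D(x,i\theta')\left(1+\frac{g(i\theta')-g(i\theta)}{g(x)-g(i\theta')}\right).$$

The second factor is positive, nonincreasing and convex in $g(x)$, so the product lies in $\mathcal C$. □

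We will repeatedly use the following consequence. If $Y\in\mathcal C$ and $c$ is slow at $\tau$, then

$$\sum_jc_jw(\mu_j\tau)\big[Y(\mu_j\tau)-Y(\mu_0\tau)\big]>0. \tag{10}$$

Indeed, a supporting line at $g(\mu_0\tau)$ gives $Y(\mu_j\tau)-Y(\mu_0\tau)>-\ell\,[g(\mu_j\tau)-g(\mu_0\tau)]$ for some $\ell>0$ and all $j\ge1$. Condition (6) says exactly that $\sum_jc_jw(\mu_j\tau)[g(\mu_j\tau)-g(\mu_0\tau)]\le0$.

**Lemma 2.** *For each $x>0$ there are even functions $P_x,S_x$ of size $O(1/(1+t^2))$, with $S_x$ continuous, such that*

$$e^{-x|t|}=w(x)\big[\mathbf 1_{\{0\}}(t)+P_x(t)+S_x(t)\big],\qquad t\in\mathbb R, \tag{11}$$

*and the following hold.*

1. *$P_x(t)=0$ for $t\in\mathbb Z$. For $t\notin\mathbb Z$, the function $x\mapsto P_x(t)$ lies in $\mathcal C$.*
2. *$\hat S_x(\xi)=0$ for $|\xi|\ge1$. For $|\xi|<1$, the function $x\mapsto\hat S_x(\xi)$ lies in $\mathcal C$.*
3. *$w(x)(1+\hat S_x(0))=\coth(x/2)$, and $\hat S_x(\xi)=\hat S_x(0)+O(\xi^2)$ as $\xi\to0$.*

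*Proof.* The Graham–Vaaler majorant is the entire function

$$A_x(t)=\frac{\sin^2\pi t}{\pi^2}\sum_{n\in\mathbb Z}e^{-x|n|}\left[\frac1{(t-n)^2}-\frac{x\operatorname{sgn}n}{t-n}\right].$$

We first derive two formulas for it, of the kind found in [5, 10]. With $\psi(y)=y/(e^y-1)$, let

$$h(x,u)=\frac{u\sinh x-x\sinh u}{\cosh x-\cosh u}=\psi(x+u)-\psi(x-u)+u.$$

On $|\xi|\le1$, the transform of $\sin^2\pi t/(\pi(t-n))^2$ is $(1-|\xi|)e^{-2\pi in\xi}$. That of $\pi^{-2}\sin^2\pi t\,[(t-n)^{-1}-(t+n)^{-1}]$ is $-\pi^{-1}\sin(2\pi n|\xi|)$. Both transforms vanish elsewhere, and the series for $A_x$ converges in $L^1$ when $n$ and $-n$ are paired. Summing geometric series gives

$$\hat A_x(\xi)=\frac{\theta\sinh x-x\sin\theta}{2\pi(\cosh x-\cos\theta)}=\frac{h(x,i\theta)}{2\pi i},\qquad\theta=2\pi(1-|\xi|),\quad|\xi|\le1. \tag{12}$$

For $0<t<1$, the classical integral $\int_{\mathbb R}\psi(y)e^{ty}dy=\pi^2/\sin^2\pi t$ gives

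$$\int_0^\infty h(x,u)e^{-tu}du=\frac1{t^2}+\int_0^\infty\psi(x+u)(e^{-tu}+e^{tu})\,du-\frac{\pi^2e^{-xt}}{\sin^2\pi t}.$$

Expanding $\psi(x+u)=\sum_{n\ge1}(x+u)e^{-n(x+u)}$ and integrating term by term, we obtain

$$A_x(t)-e^{-x|t|}=\frac{\sin^2\pi t}{\pi^2}\int_0^\infty h(x,u)e^{-|t|u}du. \tag{13}$$

Since $h(x,u)=O(u)$ on $u\ge0$, this extends to all real $t\ne0$ by analytic continuation and evenness. It also shows that $A_x(t)=O(t^{-2})$.

Writing the numerator of $h$ as $u(\sinh x-x)-x(\sinh u-u)$ verifies the identity

$$u-\frac{h(x,u)}{w(x)}=(\sinh u-u)\,D(x,u). \tag{14}$$

Set $S_x(t)=A_x(t)/w(x)-(\sin\pi t/\pi t)^2$, and define $P_x$ by (11). Then $P_x(0)=0$ because $A_x(0)=1$. Using (14) with real $u$ in (13) and with $u=i\theta$ in (12) gives

$$P_x(t)=\frac{\sin^2\pi t}{\pi^2}\int_0^\infty(\sinh u-u)D(x,u)e^{-|t|u}du\qquad(t\ne0),$$

$$\hat S_x(\xi)=\frac{\theta-\sin\theta}{2\pi}\,D(x,i\theta)\qquad(|\xi|<1).$$

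Items 1 and 2 now follow from Lemma 1. The first part of item 3 is (12) at $\xi=0$. The second part holds because $\theta-\sin\theta=2\pi+O(|\xi|^3)$ and $1-\cos\theta=O(\xi^2)$. □

**Lemma 3.** *Let $\nu$ be a schedule with $r=r(\nu)>0$, and let $\tau>0$. If $\nu$ is not a translate of $\nu_{r,\tau}$, there is $Y\in\mathcal C$ such that, for all $\mu>0$,*

$$q_\mu(\nu)-r^2E_\mu(\tau)=w(\mu\tau)\big[q_\infty(\nu)-r^2\tau+Y(\mu\tau)\big]. \tag{15}$$

*Proof.* Apply (11) with $x=\mu\tau$ and argument $t/\tau$, and use (7) for the term containing $S_x$. Item 3 of Lemma 2 evaluates the contribution of $k=0$. This gives (15) with

$$Y(x)=\langle P_x(\cdot/\tau)\rangle_\nu+\tau\sum_{0<|k|<L/\tau}\hat S_x(k\tau/L)\,|\hat\nu_k|^2.$$

By Lemma 2, $Y\in\mathcal C$ unless all these terms vanish.

Suppose that they do. Then $t-t'\in\tau\mathbb Z$ for $\nu\otimes\nu$-almost every pair, so by Fubini's theorem $\nu$ is concentrated on one coset of $\tau\mathbb Z$. Periodicity forces $L=N\tau$ for an integer $N$. The equations $\hat\nu_k=0$ for $0<k<N$ then say that the $N$ doses in a period are equal. Thus $\nu$ is a translate of $\nu_{r,\tau}$. □

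*Proof of Theorem 1.* The transform of $e^{-\mu_0|t|}$ is $2\mu_0/(\mu_0^2+4\pi^2\xi^2)>0$. Since $\nu$ is not a constant dose rate, (7) gives $q_{\mu_0}(\nu)>r^2E_{\mu_0}(0)$. The function $E_{\mu_0}$ increases strictly to infinity, so $\tau$ exists and is unique.

For this $\tau$, the bracket in (15) vanishes at $\mu=\mu_0$. Therefore

$$r^2\tau=q_\infty(\nu)+Y(\mu_0\tau),\qquad q_\mu(\nu)-q_\mu(\nu_{r,\tau})=w(\mu\tau)\big[Y(\mu\tau)-Y(\mu_0\tau)\big].$$

Item 1 follows from (8) and $Y>0$. Item 2 holds because $Y$ is strictly decreasing. Item 3 is (10).

For necessity, spread each fraction of $\nu_{r,\tau'}$ uniformly over a short time $\varepsilon$. Its self-interaction is multiplied by $1-\mu\varepsilon/3+O(\varepsilon^2)$, and its interactions with other fractions are multiplied by $1+O(\varepsilon^2)$. The new schedule thus has

$$q_\mu=r^2\big[E_\mu(\tau')-\mu\tau'\varepsilon/3+O(\varepsilon^2)\big],$$

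uniformly for $\tau'$ near $\tau$. By continuity, some $\tau'=\tau+\mu_0\tau\varepsilon/(3w(\mu_0\tau))+O(\varepsilon^2)$ restores the original value of $q_{\mu_0}$. The change in $\sum_jc_jq_{\mu_j}$ is then

$$\frac{r^2\tau\varepsilon}{3}\left[\frac{\mu_0}{w(\mu_0\tau)}\sum_jc_jw(\mu_j\tau)-\sum_jc_j\mu_j\right]+O(\varepsilon^2).$$

This is negative for small $\varepsilon$ when (6) fails. □

We now turn to (OPTRATE), with no assumption on the ordering of the repair rates. For multipliers $\lambda_m\ge0$, define

$$a=\alpha_0-\sum_m\lambda_ms_m,\qquad c_j=\eta_j+\sum_m\lambda_m\rho_ms_m^2p_{mj},$$

$$K(t)=\sum_jc_je^{-\mu_j|t|}-\beta_0e^{-\mu_0|t|},\qquad H(\tau)=\sum_jc_jE_{\mu_j}(\tau)-\beta_0E_{\mu_0}(\tau).$$

Then

$$F(\nu)-\sum_m\lambda_mG_m(\nu)=a\,r(\nu)-\langle K\rangle_\nu,\qquad\langle K\rangle_{\nu_{r,\tau}}=r^2H(\tau). \tag{16}$$

Call a feasible point $(r,\tau)$ of (2VAR) with $r>0$ *certified* if there are multipliers $\lambda\ge0$, zero on slack constraints, such that $a=2rH(\tau)$ and one of the following holds.

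- **(A)** $\tau>0$, $H'(\tau)\ge0$, $(\tau-\Delta)H'(\tau)=0$, and $c$ is slow at $\tau$.
- **(B)** $\tau=\Delta=0$, and $\sum_jc_j\mu_j/(\mu_j^2+z)\ge\beta_0\mu_0/(\mu_0^2+z)$ for all $z\ge0$.

Case (A) consists of the Karush–Kuhn–Tucker (KKT) conditions for (2VAR) together with (6). When $H'(\tau)=0$, condition (6) reduces to $\sum_jc_j\mu_j\le\beta_0\mu_0$. The inequality in (B) says that $\hat K\ge0$.

**Theorem 2.** *For any $\Delta\ge0$, the following hold.*

1. *If $(r,\tau)$ is certified by (A), then $\nu_{r,\tau}$ is optimal for (OPTRATE), and it is the only optimal schedule up to translation.*
2. *If $(r,0)$ is certified by (B), then the constant dose rate $r$ is optimal for (OPTRATE).*

*When $\Delta=0$, the converses hold in the following form.*

3. *If an optimal schedule contains at least one acute fraction, then it is regular and is certified by (A).*
4. *If a constant dose rate is optimal, then it is certified by (B).*

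*Proof.* Assume (A), and put $W=H'(\tau)=\sum_jc_jw(\mu_j\tau)-\beta_0w(\mu_0\tau)\ge0$. Let $\nu\in\mathcal A_\Delta$ have mean rate $r'>0$, and suppose it is not a translate of $\nu_{r',\tau}$. Lemma 3 gives

$$\langle K\rangle_\nu-r'^2H(\tau)=W\big[q_\infty(\nu)-r'^2\tau\big]+WY(\mu_0\tau)+\sum_jc_jw(\mu_j\tau)\big[Y(\mu_j\tau)-Y(\mu_0\tau)\big]>0. \tag{17}$$

Here the first term is nonnegative by (8), since $W>0$ only if $\tau=\Delta$. The last term is positive by (10).

Similarly, with $Y_0(x)=1+\hat S_x(0)\in\mathcal C$, item 3 of Lemma 2 gives

$$H(\tau)/\tau=WY_0(\mu_0\tau)+\sum_jc_jw(\mu_j\tau)\big[Y_0(\mu_j\tau)-Y_0(\mu_0\tau)\big]>0.$$

Every feasible $\nu$ with mean rate $r'$ therefore satisfies

$$F(\nu)\le\sum_m\lambda_mb_m+ar'-r'^2H(\tau)\le\sum_m\lambda_mb_m+r^2H(\tau)=F(\nu_{r,\tau}). \tag{18}$$

Equality forces $r'=r$ and, by (17), forces $\nu$ to be a translate of $\nu_{r,\tau}$. This proves item 1.

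Under (B), formula (7) gives $\langle K\rangle_\nu\ge r'^2\hat K(0)$, and $\hat K(0)=H(0)\ge0$. So (18) holds again, which proves item 2.

Now let $\Delta=0$ and let $\nu^*$ be optimal. Its mean rate $r$ is positive, because a small constant dose rate is feasible and has $F>0$.

We first show that multipliers exist. Given two schedules, concatenate many periods of one with many periods of the other, and repeat the result. The junctions change the double integral in (1) by a bounded amount. Hence the closure of the set of attainable vectors $(r,q_{\mu_0},\dots,q_{\mu_J})$ is convex.

Passing to this closure does not change the optimal value, because $G_m((1-\varepsilon)\nu)\le(1-\varepsilon)G_m(\nu)$ and $b_m>0$. The objective and constraints are linear in the vector, and the zero schedule is strictly feasible. By Lagrange duality, there is $\lambda\ge0$, zero on slack constraints, for which $\nu^*$ maximizes (16) over all schedules. In particular, $\nu^*$ minimizes $\langle K\rangle$ among schedules of mean rate $r$.

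If $\nu^*$ is a constant dose rate, comparison with the dose rates $r(1+\cos2\pi\xi t)$ gives $\hat K\ge0$. Varying $r$ gives $a=2rH(0)$. This proves item 4.

Suppose instead that $\nu^*$ has an atom, and put $\kappa=K'(0+)=\beta_0\mu_0-\sum_jc_j\mu_j$. Convolving $\nu^*$ with the uniform distribution on $[0,\varepsilon]$ amounts to replacing $K$ by $K_\varepsilon(t)=\mathbb E\,K(t+U-U')$, where $U,U'$ are independent and uniform on $[0,\varepsilon]$. The quotient $(K_\varepsilon-K)/\varepsilon$ tends to $\kappa/3$ at $t=0$ and to $0$ elsewhere. It is dominated by a decaying exponential. Thus $\langle K\rangle$ changes by $\varepsilon\kappa\,q_\infty(\nu^*)/3+o(\varepsilon)$, and minimality gives $\kappa\ge0$.

We claim that $K(0)>0$. If $K(0)<0$, then $H(\tau)\to-\infty$ as $\tau\to\infty$, which contradicts minimality. If $K(0)=0$, then $H(\tau)\to0$. In that case strict convexity of $\mu\mapsto e^{-\mu t}$ gives $K(t)>\kappa te^{-\mu_0t}\ge0$ for $t>0$. So $\langle K\rangle_{\nu^*}>0$, which again contradicts minimality. This proves the claim, and hence $H'(\tau)\to K(0)>0$ as $\tau\to\infty$.

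Near zero, the expansion $w(x)=x/3-x^3/90+O(x^5)$ gives

$$H'(\tau)=-\frac{\kappa\tau}{3}-\frac{\kappa_3\tau^3}{90}+O(\tau^5),\qquad\kappa_3=\sum_jc_j\mu_j^3-\beta_0\mu_0^3.$$

This is negative for small $\tau>0$ unless $\kappa=0$ and $\kappa_3\le0$. In that remaining case, the tangent line to $y\mapsto1/(y+z)$ at $y=\mu_0^2$ gives

$$\sum_j\frac{c_j\mu_j}{\mu_j^2+z}-\frac{\beta_0\mu_0}{\mu_0^2+z}>-\frac{\kappa_3}{(\mu_0^2+z)^2}\ge0\qquad(z\ge0).$$

Then $\hat K>0$, and by (7) the only minimizer is the constant dose rate, which has no atom. That case is therefore impossible.

It follows that $H'(\tau)=0$ for some $\tau>0$. At this $\tau$, the inequality $\kappa\ge0$ says that $c$ is slow. So (17) applies with $W=0$, and $\nu^*$ must be a translate of $\nu_{r,\tau}$. Varying $r$ gives $a=2rH(\tau)$, which proves item 3. □

When the tumor repairs faster than everything else, condition (6) is automatic and the reduction to two variables is complete.

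**Corollary 1.** *Suppose that $\mu_j<\mu_0$ for all $j\ge1$, and let $\Delta\ge0$. Then (OPTRATE) and (2VAR) have the same supremum. The optimal schedules are exactly the regular schedules that solve (2VAR), and each of them is certified. An optimal schedule exists if $\alpha_0/\beta_0>\max_m1/(\rho_ms_m)$.*

*Proof.* By Theorem 1, every feasible nonregular schedule can be replaced by a regular one in $\mathcal A_\Delta$ without decreasing $F$, and with every BED constraint slack. If some $\eta_j>0$, the replacement strictly increases $F$. Otherwise a slight increase in $r$ does so. This proves the statements about the supremum and the optimal schedules.

An optimal point has $r>0$. If $\tau>0$, the KKT conditions hold there, since $\partial G_m/\partial r>0$ gives the Mangasarian–Fromovitz constraint qualification. This yields (A). If $\tau=0$, item 4 of Theorem 2 yields (B).

For existence, put $y^*=\min_mb_m/(\rho_ms_m^2)$ and $\beta'=\beta_0-\sum_j\eta_j$. Feasible points have bounded $r$ and satisfy $r^2\tau\le y^*$. Along feasible sequences with $\tau\to\infty$, we therefore have $\limsup F\le\max(0,\beta'y^*)$. By compactness it suffices to exceed this value.

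We know that $F>0$ is attainable, so assume $\beta'>0$. Choose $k$ with $\max_m1/(\rho_ms_m)<k<\alpha_0/\beta_0$, and set $\tau=(y^*-kr)/r^2$. As $r\to0$, each $q_\mu$ equals $y^*-kr+o(r)$. For small $r$ the point is feasible, and $F=\beta'y^*+(\alpha_0-\beta'k)r+o(r)>\beta'y^*$. □

We finally consider a course of length $T$, that is, a finite nonnegative measure $\nu$ on $[0,T]$. If $\Delta>0$, it must consist of at most $T/\Delta+1$ acute fractions. Let (FINITE) be problem (2)–(3) with $r$ replaced by the total dose $X$, $q_\mu$ replaced by $Q_\mu=\iint e^{-\mu|t-t'|}d\nu\,d\nu$, and $b_m$ replaced by $b_mT$.

**Theorem 3.** *Let $(r,\tau)$ be certified and let $v=F(\nu_{r,\tau})$. There is a constant $C$, independent of $T$, with the following properties for every $T>0$.*

1. *Every feasible course for (FINITE) has objective value at most $vT+C$.*
2. *If $\tau>0$, the course of $\lfloor T/\tau\rfloor$ fractions of size $r\tau$ at spacing $\tau$ is feasible and has objective value at least $vT-C$. If $\tau=0$, the same holds for the constant dose rate $r$ on $[0,T]$.*

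*Proof.* With $N=\lfloor T/\tau\rfloor$, the two courses in item 2 have, respectively,

$$Q_\mu=(r\tau)^2\sum_{|n|<N}(N-|n|)e^{-\mu\tau|n|}\qquad\text{and}\qquad Q_\mu=\frac{2r^2}{\mu}\left(T-\frac{1-e^{-\mu T}}{\mu}\right).$$

In both cases $Tr-X$ and $Tq_\mu(\nu_{r,\tau})-Q_\mu$ are nonnegative and bounded in $T$. This proves item 2.

For item 1, we claim that there is $C_1$ such that every course satisfies

$$\iint K(t-t')\,d\nu\,d\nu\ \ge\ \frac{H(\tau)X^2}{T+C_1}. \tag{19}$$

In case (A), Lemma 2 and (10) give a decomposition $K=W\mathbf 1_{\{0\}}+P+S$ with

$$P\ge0,\qquad\hat S\ge0,\qquad\hat S(0)>0,\qquad W\tau+\hat S(0)=H(\tau).$$

In case (B), take $W=0$, $P=0$ and $S=K$. If then $\hat S(0)=0$, the claim is immediate. So we may assume $\hat S(0)>0$. In both cases $\hat S(\xi)=\hat S(0)+O(\xi^2)$. Choose $\delta,C_2>0$ such that $\hat S(\xi)\ge\hat S(0)/(1+C_2\xi^2)$ for $|\xi|\le\delta$.

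Selberg's majorant [14] is a continuous integrable function $f$ with $\hat f$ supported in $[-\delta,\delta]$, with $0\le f-\mathbf 1_{[0,T]}\le2$, and with $\int(f-\mathbf 1_{[0,T]})=1/\delta$. These properties imply that $\int f^2\le T+4/\delta$ and that $|\hat f(\xi)|\le2/|\xi|$. Cauchy–Schwarz and Plancherel's theorem give

$$X^2\le\left(\int f\,d\nu\right)^2\le\int_{-\delta}^{\delta}\frac{|\hat f|^2}{\hat S}\,d\xi\int\hat S\,|\hat\nu|^2d\xi\le\frac{T+4/\delta+8C_2\delta}{\hat S(0)}\iint S(t-t')\,d\nu\,d\nu.$$

If $W>0$, then $\tau=\Delta$, and the squared acute doses sum to at least $\tau X^2/(T+\tau)$. Adding these contributions proves (19) with $C_1=\max(\tau,\,4/\delta+8C_2\delta)$.

Since $a=2rH(\tau)$, the objective value of a feasible course is at most

$$T\sum_m\lambda_mb_m+aX-\frac{H(\tau)X^2}{T+C_1}\le T\sum_m\lambda_mb_m+(T+C_1)r^2H(\tau)=vT+C_1r^2H(\tau).$$

This proves item 1. □

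**Remark 1.** The relative loss of the truncated schedule is thus $O(1/T)$. A repopulation term that depends only on $T$, as in [12], shifts both bounds equally.

## 3 Discussion

The test in Theorem 2 has a simple meaning. Equal, equally spaced fractions can be changed locally by altering their size, altering their spacing, or slightly prolonging each of them. If no feasible combination of these changes helps to first order, then no other periodic time pattern helps either.

The link with [12] appears when all $\mu_j\tau$ and $\mu_0\tau$ are large, so that $E_\mu(\tau)\approx\tau$. In the variables $x=r$ and $y=r^2\tau$, the objective and BED constraints of (2VAR) then become linear. The constraint $\tau\ge\Delta$ becomes $x^2\le y/\Delta$, the per-unit-time form of the norm inequality used in [12].

Repair kinetics can change the conclusion of the complete-repair model. That model favors as many fractions as possible when $\alpha_0/\beta_0$ exceeds every effective OAR ratio $1/(\rho_ms_m)$. Consider one OAR with a single repair rate $\mu_1<\mu_0$, with $\eta=0$ and $\Delta=0$. Let $r$ be the largest feasible constant dose rate. Solving $a=2rH(0)$ for the multiplier shows, by Theorem 2, that this dose rate is optimal if and only if

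$$\frac1{\mu_0}\left(\frac{\alpha_0}{\beta_0}+\frac{4r}{\mu_0}\right)\ \ge\ \frac1{\mu_1}\left(\frac1{\rho_1s_1}+\frac{4r}{\mu_1}\right). \tag{20}$$

If (20) fails while $\alpha_0/\beta_0>1/(\rho_1s_1)$, Corollary 1 and Theorem 2 give a unique optimal spacing that is positive and finite.

As an illustration of the model, take $\alpha/\beta$ ratios of 10 Gy and 3 Gy, repair half-times of 0.5 and 4 hours, and $s_1=1$. Set the tolerance at the BED of a constant 0.5 Gy per hour. The solution of (2VAR) is then about 7 Gy every 17 hours. Its tumor effect is about 29% higher than that of the constant dose rate.

Theorem 1 involves no LQ coefficients or sparing factors. Its replacement schedule therefore serves simultaneously for all values of these parameters, and for all voxels of a fixed spatial dose distribution. It also allows OAR components that repair faster than the tumor. For example, equal components with half-times of 0.7 and 4 hours are slow at $\tau=24$ hours relative to a tumor half-time of 1 hour. The two kinds of regular schedule in Corollary 1 match the two patterns computed in [3], away from the ends of the course.

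Some cases remain open. When some components repair faster than the tumor, there may be no certified point. For $\Delta=0$, Theorem 2 then shows that no optimal schedule is constant or contains an acute fraction, but it does not identify the optimum. For finite courses we bound the end effects by a constant and do not determine them exactly. We also do not treat time-varying parameters, weekend breaks, or caps on the dose per fraction or the dose rate.

The proof of Theorem 2 also contains a crystallization theorem that may be of interest outside radiotherapy. Let a pair potential $K$ on the line be a finite positive combination of exponentials $e^{-\mu_j|t|}$ minus a positive multiple of one more, with $K(0)>0$ and $K'(0+)>0$. Then, among all periodic nonnegative measures of a given positive density, the energy per unit length is minimized by equal point masses at equal spacing. The minimizer is unique up to translation, and its spacing does not depend on the density.

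## References

[1] A Bertuzzi, C Bruni, F Papa, and C Sinisgalli. Optimal solution for a cancer radiotherapy problem. *Journal of Mathematical Biology*, 66(1-2):311–349, 2013.

[2] T Bortfeld, J Ramakrishnan, J N Tsitsiklis, and J Unkelbach. Optimization of radiation therapy fractionation schedules in the presence of tumor repopulation. *INFORMS Journal on Computing*, 27(4):788–803, 2015.

[3] D J Brenner, E J Hall, Y Huang, and R K Sachs. Optimizing the time course of brachytherapy and other accelerated radiotherapeutic protocols. *International Journal of Radiation Oncology Biology Physics*, 29(4):893–901, 1994.

[4] D J Brenner, L R Hlatky, P J Hahnfeldt, E J Hall, and R K Sachs. A convenient extension of the linear-quadratic model to include redistribution and reoxygenation. *International Journal of Radiation Oncology Biology Physics*, 32(2):379–390, 1995.

[5] E Carneiro and J D Vaaler. Some extremal functions in Fourier analysis, II. *Transactions of the American Mathematical Society*, 362:5803–5843, 2010.

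[6] H Cohn and A Kumar. Universally optimal distribution of points on spheres. *Journal of the American Mathematical Society*, 20(1):99–148, 2007.

[7] W F Donoghue. *Monotone Matrix Functions and Analytic Continuation*. Springer, 1974.

[8] R Edwin. Distribution of points on the real line under a class of repulsive potentials. arXiv:2405.11428, 2024.

[9] L A Fernández and L Fernández. Analytical solution to the radiotherapy fractionation problem including dose bound constraints. arXiv:2102.08237, 2021.

[10] S W Graham and J D Vaaler. A class of extremal functions for the Fourier transform. *Transactions of the American Mathematical Society*, 265:283–302, 1981.

[11] D E Lea and D G Catcheside. The mechanism of the induction by radiation of chromosome aberrations in Tradescantia. *Journal of Genetics*, 44:216–245, 1942.

[12] F Saberian, A Ghate, and M Kim. A two-variable linear program solves the standard linear-quadratic formulation of the fractionation problem in cancer radiotherapy. *Operations Research Letters*, 43(3):254–258, 2015.

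[13] A Sütő. Superimposed particles in 1D ground states. arXiv:1009.0431, 2010.

[14] J D Vaaler. Some extremal functions in Fourier analysis. *Bulletin of the American Mathematical Society*, 12(2):183–216, 1985.

[15] L M Wein, J E Cohen, and J T Wu. Dynamic optimization of a linear-quadratic model with incomplete repair and volume-dependent sensitivity and repopulation. *International Journal of Radiation Oncology Biology Physics*, 47(4):1073–1083, 2000.

[16] Y Yang and L Xing. Optimization of radiotherapy dose-time fractionation with consideration of tumor specific biology. *Medical Physics*, 32(12):3666–3677, 2005.
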